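# A Near-Quadratic FPTAS for Restricted Shortest Path with FIFO Time-Dependent Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a cheapest $s$-$t$ path that meets a deadline when the delay of an edge depends on the time at which it is entered. Delays are first-in first-out (FIFO) functions given by an oracle, which covers timetables and a time window at every node. Rounding and scaling gives a $(1+\varepsilon)$-approximation in about $mn/\varepsilon$ steps on a graph with $n$ nodes and $m$ edges. We give a deterministic FPTAS that takes $\tilde O(n^2/\varepsilon)$ steps on every simple directed graph and relaxes no time constraint. We also show that an algorithm that never errs needs $\Omega(n^2/\varepsilon)$ oracle calls, even on sparse acyclic graphs, when $\varepsilon\le 1/64$ is not exponentially small. Finally, we give an FPTAS whose running time is near-linear in $m$ for integral delays that are all nondecreasing, or all nonincreasing, in time. This case includes a separate deadline at every node.

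**Key words:** Approximation scheme, restricted shortest path, time-dependent network, time windows.

## 1 Introduction

The time-dependent Restricted Shortest Path problem (RSP) has the following input. We are given a simple directed graph with $n$ nodes and $m$ edges, nodes $s\ne t$, and a deadline $D$. Every edge $e$ has a positive integer cost $c_e$ and a *delay function* $d_e$ with values in $[0,\infty]$. If $e$ is entered at time $x$, its head is reached at time $a_e(x)=x+d_e(x)$. We assume the *FIFO property*: each $a_e$ is nondecreasing. An $s$-$t$ path is *feasible* if, started at time $0$, it reaches $t$ by time $D$. We write $OPT$ for the least cost of a feasible path. A $(1+\varepsilon)$-approximation, for $0<\varepsilon\le1$, is a feasible path of cost at most $(1+\varepsilon)OPT$.

Constant delays give the classical, NP-hard RSP of Quality of Service routing. Delay functions also describe congestion and links that run on a schedule [10]. They describe time windows [4] as well. If node $v$ must be reached by time $D_v$ and cannot be left before time $r_v\le D_v$, an edge into $v$ with travel time $d$ gets $a_e(x)=\max\{x+d,r_v\}$ when $x+d\le D_v$, and $a_e(x)=\infty$ otherwise. We charge unit time for an arithmetic operation and for an evaluation of a delay function. The notation $\tilde O$ hides powers of $\lg(n/\varepsilon)$.

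Ergun, Sinha and Zhang [6] gave an $O(mn/\varepsilon)$ fully polynomial time approximation scheme (FPTAS) for acyclic graphs, and left general graphs open. They state it for constant delays. Like the other schemes based on rounding costs, however, it needs only the FIFO property. We determine, up to logarithmic factors, how fast a deterministic scheme of this generality can be.

- **Arbitrary FIFO delays.** There is a deterministic $\tilde O(n^2/\varepsilon)$ FPTAS for all simple directed graphs (Theorem 7). On dense graphs this replaces a cubic bound by one that is near-linear in the size of the graph. As far as we know, no $o(mn)$ scheme for graphs with cycles has been published for FIFO delays or for time windows.
- **Slowly growing delays.** Suppose the growth rates of the delays sum to at most $\Lambda$ along an optimal path, and that this path meets the deadline with margin $\gamma>0$. Given the rates, $\Lambda$ and $\gamma$, time $\tilde O(m(\Lambda+\lg(2D/\gamma))/\varepsilon^2)$ suffices (Theorem 10). For integral delays that all change in the same direction, the bound is near-linear and no margin is needed (Corollary 11).
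- **A lower bound.** For $\varepsilon\le1/64$ and not exponentially small, algorithms that never err need $\Omega(n^2/\varepsilon)$ evaluations in the first setting. They need $\Omega(\min\{n^2,m\Lambda\}/\varepsilon)$ in the second when $\Lambda\ge1$ (Theorem 12). In particular, for FIFO delays the scheme of [6] is optimal among such algorithms on acyclic graphs with $O(n)$ edges.

The closest earlier results are the schemes of Ashvinkumar, Bernstein and Karczmarz [2] and of Ashvinkumar [1]. Both are for constant delays, and on graphs with cycles both may exceed the deadline by a factor $1+\varepsilon$.

## 2 An Exact Algorithm

We start with the pseudo-polynomial dynamic program behind all the schemes discussed here. Let $g_v(c)$ be the earliest time at which $v$ can be reached at cost at most $c$. Then $g_v(c)=\infty$ for $c<0$ and $g_s(c)=0$ for $c\ge0$. By the FIFO property an earlier arrival is never worse, so for $v\neq s$,

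$$g_v(c)=\min\Big\{g_v(c-1),\ \min_{e=uv}a_e\big(g_u(c-c_e)\big)\Big\}.\tag{1}$$

We evaluate (1) for $c=0,1,2,\dots$ until $g_t(c)\le D$. Each value of $c$ takes one pass over the edges, which gives

**Lemma 1** *If a feasible path exists, an optimal one can be found in $O(OPT\cdot m)$ time.*

We use two more consequences of the facts that $a_e$ is nondecreasing and $a_e(x)\ge x$. First, deleting a cycle from a walk increases neither its cost nor its arrival time, so it is enough to find walks. Second, Dijkstra's algorithm computes earliest arrival times [5], in $O(m+n\lg n)$ time with a Fibonacci heap. In particular it detects infeasible instances, which we exclude from now on.

## 3 Approximation Schemes and Analysis

Both of our schemes reduce optimization to an approximate test. Let $B\ge OPT$ be the cost with which we compete. In Section 3.2 it is $OPT$ itself. A *test for $B$* takes $V>0$ and $0<\delta\le1$. It either returns a feasible path of cost at most $(1+\delta)V$ or fails, and it may fail only if $B>V$. The schemes have three steps.

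**Step 1.** Find a number $LB\le B$ and a feasible path of cost at most $UB=n\cdot LB$.

**Step 2.** Use tests with $\delta=1$ to bring $UB/LB$ below $4$.

**Step 3.** Use increasingly precise tests to bring $UB/LB$ down to $1+\varepsilon$.

### 3.1 Earlier Schemes

This outline goes back to Hassin [7]. Step 1 is due to Lorenz and Raz [9]. Let $LB$ be the least edge cost such that the edges of cost at most $LB$ contain a feasible path. Then $LB\le OPT$, and that path costs at most $n\cdot LB$. Binary search over the edge costs gives

**Lemma 2** *Step 1 takes $O((m+n\lg n)\lg n)$ time.*

For Steps 2 and 3 we use the rule of [6], which ties the precision to the current gap, except that we cap $\delta$ at $1$ (Figure 1).

```
SEARCH(ε)
COMMENT: returns a feasible path of cost at most (1+ε)B

1  obtain LB, UB and a path from Step 1
2  while UB > (1+ε) LB
3      set δ = min{ 1, sqrt(UB/LB) − 1 }
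4      set V = sqrt( UB·LB/(1+δ) )
5      if the test on (V, δ) returns a path, keep it and set UB = (1+δ)V
6      else set LB = V
7  return the last path kept
```

Figure 1: From a test to an approximation scheme.

**Lemma 3** *SEARCH returns a feasible path of cost at most $(1+\varepsilon)B$. All its tests have $\delta\ge\varepsilon/4$. For $p=1,2$, the sum of $\delta^{-p}$ over the tests is $O(\varepsilon^{-p}+\lg\lg n)$.*

**Proof:** Throughout, $LB\le B$ and the current path costs at most $UB$. Either outcome of a test replaces $R=UB/LB$ by $\sqrt{(1+\delta)R}\le R^{3/4}$. So there are $O(\lg\lg n)$ tests with $R\ge4$. In the others, $\delta=\sqrt R-1\ge\frac12\ln R$. The last test has $\ln R>\ln(1+\varepsilon)\ge\varepsilon/2$, and $\ln R$ grows by a factor of at least $4/3$ with each test that we go back. □

The classical test rounds costs to multiples of $\delta V/n$ and evaluates (1) at $O(n/\delta)$ cost levels. It leads to time $O(mn/\varepsilon)$ on acyclic graphs [6]. On general graphs it leads to $O(mn(1/\varepsilon+\lg\lg\lg n))$ [12] or $O(mn/\varepsilon+n^2\lg n)$ [8]. These algorithms never round a delay, and they work with (1) as they do with constant delays.

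For constant delays, faster algorithms are known if the deadline may be exceeded by a factor $1+\varepsilon$. For fixed $\varepsilon$ they take almost-linear time on undirected graphs [3], and $\tilde O(n^2)$ time [2] or near-linear time [1] on directed graphs. They treat delay as a sum of edge weights that can be approximated. With a timetable or a time window this is not possible, since an arbitrarily small error in time can make a connection unusable.

Ashvinkumar, Bernstein and Karczmarz [2] also observe that, in an acyclic graph, an edge that advances $i$ places in a topological order need only be examined at every $i$th level. This takes $\tilde O(n^2/\varepsilon)$ time and keeps one criterion exact. To handle cycles they use low-diameter decompositions, which introduce an error in both criteria. Our first test has to find suitable frequencies without any fixed order of the nodes.

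### 3.2 Speeding up the Test on Graphs with Cycles

We sweep through time and maintain, for every node $v$, a *level* $h(v)$. This is a scaled cost at which $v$ is known to be reachable by the current time. When the level of $u$ drops, we do not examine all edges leaving $u$. Roughly, we let an edge be $2^j$ levels out of date if $2^j$ other useful edges of $u$ arrive no later. A path that suffers this error charges it to the heads of those edges, and we show that no node is charged often.

Examining edges lazily and charging the error to neighborhoods that barely overlap is an idea from dynamic shortest paths; see Probst Gutenberg, Vassilevska Williams and Wein [11]. The difficulty here is that an edge takes effect only after a delay, and the order in which the edges of $u$ arrive can change whenever they are evaluated.

**Scaling.** Let $q=\lceil C(n/\delta)\lg(n/\delta)\rceil$, where the absolute constant $C$ is large enough that

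$$n+16n\lg(q+2n)\le\delta q.\tag{2}$$

Delete the edges with $c_e>V$ and put $\hat c_e=\lceil c_eq/V\rceil$, so that $1\le\hat c_e\le q$. Partition the edges leaving each node into *classes* according to $\lfloor\lg\hat c_e\rfloor$. Let $J=\lceil\lg n\rceil$, and let $K$ be the least multiple of $2^J$ larger than $2q$. All levels start at $K$, which means "not reached", and they decrease one unit at a time.

**Offers.** An *offer* $(x,v,k)$ states that $v$ can be reached by time $x$ at scaled cost at most $k$. Offers are processed in order of time, and the *clock* shows the time of the last one removed. To *relax* $e=uv$ when the clock shows $x$ is to make the offer $(a_e(x),v,h(u)+\hat c_e)$. Since $a_e(x)\ge x$, the clock never goes back.

**Bands and lists.** For $0\le j\le J$, a *$j$-band* is an interval of levels $[i2^j,(i+1)2^j)$ contained in $[0,K)$, where $i$ is an integer. A node is *in* or *below* a band if its level is. It *departs* from the band when it moves from in to below.

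For each reached node $u$ and each class of its edges we keep lists $A_J\supseteq A_{J-1}\supseteq\dots\supseteq A_0$. Every list stores its own *key* for each of its edges, and these keys stay fixed until the list is rebuilt. The test is given in Figure 2.

```
LAZY-TEST(V, δ)
COMMENT: a test for OPT, for arbitrary FIFO delays

1  set h(v) = K for all v, and make the offer (0, s, 0)
2  while some pending offer has time at most D
3      remove an earliest offer (x, v, k) and set the clock to x
4      while h(v) > k, call DROP(v)
5  if h(t) ≤ (1+δ)q return the walk recorded for t, else fail

DROP(v)
1  set h(v) = h(v) − 1
2  call REBUILD(v, j) for the largest j ≤ J such that 2^j divides h(v)+1
3  for each j < J such that v has just departed from a j-band I
4      if the number of departures from I so far is a multiple of 2^j
       and at most 2^(j+1) nodes are in I
5          call REBUILD(u, j) for every node u in I

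REBUILD(u, j)
1  for each class of edges leaving u, and for i = j, j−1, ..., 0
2      if i = J, let A_J be the whole class
3      else consider the edges of A_(i+1) whose heads are not below the
       i-band of u, and let A_i be the 2^(i+1) of them with the smallest
       keys in A_(i+1) (all of them, if there are fewer)
4      relax each edge of A_i; the time of its offer is its key in A_i
```

Figure 2: A test that examines edges lazily.

Every offer is truthful, by induction and the FIFO property. For each pair $(v,k)$ we record the offer that brought $v$ to level $k$, and for each offer the edge and tail level that produced it. Following these records back from $t$ gives a feasible walk of scaled cost at most $h(t)$. So a walk returned in line 5 costs at most $(1+\delta)V$.

**Lemma 4** *LAZY-TEST runs in $O\big((n^2/\delta)\lg^3(n/\delta)\big)$ time.*

**Proof:** A node has $O(\lg q)$ classes, and $|A_i|\le2^{i+1}$ for all $i\le J$. With linear-time selection, REBUILD$(u,j)$ takes $O(2^j\lg q)$ time.

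Fix $j$. Each node enters, and departs from, at most $K/2^j$ of the $j$-bands. Hence line 2 of DROP makes at most $nK/2^j$ calls with parameter $j$. Line 5 makes at most $2^{j+1}$ calls for every $2^j$ departures from a band, so it makes at most $2nK/2^j$ calls. The calls with parameter $j$ therefore take $O(nK\lg q)$ time, and all calls take $O(nKJ\lg q)$ time. Keeping a counter and a linked list of members for every band takes $O(nK)$ time in total.

An offer $(x,v,k)$ with $k\ge h(v)$ has no effect and can be discarded. For each pair $(v,k)$ only the earliest offer matters. With a Fibonacci heap, an offer takes $O(1)$ amortized time, and the at most $nK$ removals take $O(\lg(nK))$ each. Since $K=O(q)$, the bound follows. □

The next lemma says that an edge can be out of date only if there are many nodes to charge.

**Lemma 5** *Consider a moment between iterations of the main loop, and let $x$ be at least the clock value. Let $e=uv$ with $h(u)<K$. Say that a node is* promised level $k$ *if its level is at most $k$, or if it has been made an offer with time at most $a_e(x)$ and level at most $k$. Then one of the following holds.*

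*(a) Node $v$ is promised level $h(u)+\hat c_e$.*

*(b) For some $j<J$, node $v$ is promised level $h(u)+2^{j+1}+\hat c_e$. Moreover, there is a set $W$ of at least $2^j$ nodes such that each $w\in W$ has $h(w)>h(u)-2^j$ and is promised level $h(u)+2^{j+1}+2\hat c_e$.*

**Proof:** Consider the lists of $u$ for the class of $e$. By line 2 of DROP, each $A_i$ was last built while $u$ was in its present $i$-band. Rebuilding a list rebuilds all lower ones, so each $A_i$ with $i<J$ was selected from the present $A_{i+1}$ using its present keys. By the FIFO property, every offer made along $e$ so far has time at most $a_e(x)$.

If $e\in A_0$, then $e$ was relaxed with $u$ at its present level, and (a) holds. Otherwise $e\in A_{j+1}\setminus A_j$ for some $j<J$. When $A_{j+1}$ was built, the level of $u$ was less than $h(u)+2^{j+1}$. This gives the promise to $v$ in (b).

Let $I$ be the $j$-band of $u$. If $v$ was below $I$ when $A_j$ was built, then $h(v)<h(u)$ and (a) holds. If not, $A_j$ consists of $2^{j+1}$ edges whose keys in $A_{j+1}$ are at most that of $e$. Their heads are distinct because the graph is simple, and none was below $I$ when $A_j$ was built. These edges are in the class of $e$, so their scaled costs are less than $2\hat c_e$. The offers made when $A_{j+1}$ was built therefore promise each head the level $h(u)+2^{j+1}+2\hat c_e$.

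Suppose fewer than $2^j$ nodes have departed from $I$ since $A_j$ was built. Levels fall in unit steps, so a node gets below $I$ only by departing from it. Hence at least $2^j$ of the heads are still not below $I$, and they form $W$.

Suppose instead that at least $2^j$ nodes have departed. Among these departures, take the last one that made the counter of $I$ a multiple of $2^j$. Node $u$ was in $I$ at that point and $A_j$ was not rebuilt, so more than $2^{j+1}$ nodes were in $I$. Fewer than $2^j$ have departed since. So at least $2^j$ nodes are in $I$ now. Their levels differ from $h(u)$ by less than $2^j$, and they form $W$. □

**Lemma 6** *Let $P$ be a path of undeleted edges from $s$ to a node $z$, with arrival time $x\le D$. Once all offers with time at most $x$ have been processed,*

$$h(z)\le\hat c(P)+16n\lg(q+2n).$$

**Proof:** Let $P$ visit $s=v_0,\dots,v_p=z$ at times $0=x_0\le\dots\le x_p=x$. Let $h_i$ denote the levels once all offers with time at most $x_i$ have been processed, and put $\ell_i=h_i(v_i)$. Then $\ell_0=0$. If we apply Lemma 5 at that moment, with time $x_i$ and edge $v_iv_{i+1}$, all of its promises are fulfilled in $h_{i+1}$.

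The sequence $\ell_i$ need not be monotone, so we select some of the edges of $P$ in rounds. Put $y_0=0$. Round $r=0,1,\dots$ takes place as long as $y_r<\ell_p$. Let $i_r$ be the largest index with $\ell_{i_r}\le y_r$. Then $i_r<p$ and $\ell_{i_r}<K$, so Lemma 5 applies to $e=v_{i_r}v_{i_r+1}$.

- In case (a), put $\rho_r=\hat c_e$ and $W_r=\emptyset$.
- In case (b), put $\rho_r=\hat c_e+2^{j+1}$ and $W_r=W$.

Finally put $y_{r+1}=y_r+\rho_r$. By the choice of $i_r$ and the promise to the head of $e$,

$$y_r<\ell_{i_r+1}\le\ell_{i_r}+\rho_r\le y_{r+1}.\tag{3}$$

So the indices $i_r$ strictly increase, the rounds use distinct edges, and the process ends. Since $\rho_r\le\hat c_e+2|W_r|$, we get

$$\ell_p\le\sum_r\rho_r\le\hat c(P)+2\sum_r|W_r|.\tag{4}$$

It remains to count the sets that contain a given node $w$. By (3), $\ell_{i_r}>y_r-\rho_r$. If $w\in W_r$, Lemma 5 therefore gives

$$h_{i_r}(w)>y_r-2\rho_r\qquad\text{and}\qquad h_{i_r+1}(w)\le y_r+2\rho_r.$$

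Levels never increase. Hence, if $w\in W_r\cap W_{r'}$ with $r<r'$, then

$$y_{r'}-y_r<2\rho_r+2\rho_{r'}.\tag{5}$$

Fix an integer $b$, and suppose that $f\ge2$ rounds have $w\in W_r$ and $2^b\le\rho_r<2^{b+1}$. Between the first and the last of them, $y$ grows by at least $(f-1)2^b$. By (5) it grows by less than $8\cdot2^b$. Thus $f\le8$.

In case (b) we have $2<\rho_r\le q+2n$, so at most $\lg(q+2n)$ values of $b$ occur. It follows that $\sum_r|W_r|\le8n\lg(q+2n)$, and (4) completes the proof. □

If $OPT\le V$, an optimal path $P$ loses no edge and has $\hat c(P)\le q+n$. By Lemma 6 and (2), the test ends with $h(t)\le(1+\delta)q$. So LAZY-TEST is a test for $OPT$, and Lemmas 2, 3 and 4 yield

**Theorem 7** *On simple directed graphs with arbitrary FIFO delay functions, RSP has a deterministic FPTAS with running time*

$$O\big(n^2\lg^3(n/\varepsilon)\,(1/\varepsilon+\lg\lg n)\big).$$

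The algorithm only compares times and passes them to the functions $a_e$. Its running time does not depend on $D$ or on the sizes of the costs.

### 3.3 Slowly Growing Delays

On sparse graphs we can do better if a small error in time cannot grow much along the way. In this subsection the delays are finite, and we are given *rates* $\lambda_e\ge0$ such that

$$d_e(y)-d_e(x)\le\lambda_e\,(y-x)\qquad\text{for }0\le x\le y.\tag{6}$$

Thus $a_e$ has Lipschitz constant $1+\lambda_e$. Write $\lambda(P)$ for the sum of the rates along $P$. Given $\Lambda\ge0$ and $0<\gamma\le D$, let $OPT(\Lambda,\gamma)$ be the least cost of an $s$-$t$ path with $\lambda(P)\le\Lambda$ and arrival time at most $D-\gamma$.

The second test does not round costs. It interpolates between adjacent levels instead. This is related to the Poisson clocks of [1], and the potential in Lemma 9 plays the part of the derandomization there. The table in [1] holds failure probabilities, whereas ours holds times, to which the functions $a_e$ can be applied. Put

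$$\eta=\frac{\delta}{10},\qquad H=\Big\lceil3\Lambda+\ln\frac{8D}{\gamma}\Big\rceil,\qquad q=\frac H{\eta^2},\qquad K=\lceil(1+\eta)^2q\rceil,\qquad\hat c_e=\frac{c_eq}V+\frac{2\lambda_e}\eta.$$

Write $\hat c_e=k_e+\theta_e$ with $k_e$ an integer and $0\le\theta_e<1$. The test is given in Figure 3.

```
MIX-TEST(V, δ)
COMMENT: a test for OPT(Λ, γ)

1  set g_v(k) = 2D for all v and k < 0, and g_s(k) = 0 for k ≥ 0
2  for k = 0, 1, ..., K, compute for all v ≠ s
       g_v(k) = min{ g_v(k−1), min over e = uv of a_e(z_e(k)) },
   where z_e(k) = (1−θ_e) g_u(k−k_e) + θ_e g_u(k−k_e−1)
3  if g_t(K) ≤ D − γ/2 return the walk of Lemma 9, else fail
```

Figure 3: A test that interpolates between cost levels.

Edges with $k_e=0$ make line 2 circular, and we solve it by Dijkstra's algorithm. The initial key of $s$ is $0$, and that of any other $v$ is the minimum of the terms that involve only lower levels. When $u$ is settled we have $g_u(k)\le g_u(k-1)$. So an edge $e=uv$ with $k_e=0$ proposes the value $a_e(z_e(k))\ge g_u(k)$, and it cannot improve a settled node. The computed values therefore satisfy line 2. Each minimum is attained by a term that involves only lower levels and nodes settled earlier, and we record this term. The table takes $O((m+n\lg n)H/\delta^2)$ time.

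**Lemma 8** *If $OPT(\Lambda,\gamma)\le V$, then MIX-TEST does not fail.*

**Proof:** Let $P$ attain $OPT(\Lambda,\gamma)$. We claim that if a prefix $Q$ of $P$ reaches $v$ at time $x$, then for all $k\le K$,

$$g_v(k)\le x+2D\exp\big(\lambda(Q)+\eta\,\hat c(Q)\big)(1+\eta)^{-k}.$$

This is clear for $k<0$ and for the empty prefix. Suppose it holds at $u$, in the form $g_u(k)\le x+Z(1+\eta)^{-k}$, and let $e=uv$ be the next edge. Then

$$z_e(k)\le x+Z(1+\eta)^{k_e-k}(1+\eta\theta_e)\le x+Z\exp(\eta\hat c_e)(1+\eta)^{-k}.$$

Applying $a_e$ multiplies the error term by at most $1+\lambda_e\le\exp(\lambda_e)$. This proves the claim.

Now $\lambda(P)+\eta\,\hat c(P)\le\eta q+3\Lambda$. Since $\ln(1+\eta)\ge\eta/(1+\eta)$, we also have $K\ln(1+\eta)\ge\eta q+H$. Hence $g_t(K)\le D-\gamma+2D\exp(3\Lambda-H)\le D-3\gamma/4$. □

An entry of the table need not be the arrival time of any walk. To extract a feasible walk we carry a reserve of time, and spend it only in small fractions.

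**Lemma 9** *If $g_t(K)\le D-\gamma/2$, a feasible walk of cost at most $(1+\delta)V$ can be found in $O(nK)$ time.*

**Proof:** We build the walk backwards from $t$. The state consists of its first node $v$, a level $k$ and a reserve $\sigma>0$, and is initially $(t,K,\gamma/2)$. We maintain two invariants:

- $g_v(k)+\sigma\le D$;
- the walk, started at $v$ no later than $g_v(k)+\sigma$, reaches $t$ by time $D$.

The first implies $k\ge0$ and $\sigma\le D$. When $v=s$ we stop, and the second shows that the walk is feasible.

If the recorded term for $g_v(k)$ is $g_v(k-1)$, we decrease $k$ by one. Otherwise it belongs to an edge $e=uv$, which we prepend to the walk. Put $\sigma'=\sigma/(1+\lambda_e)$ and $y=z_e(k)+\sigma'$. By (6),

$$y\le a_e(y)\le g_v(k)+\sigma\le D.$$

So both invariants hold for any new state at $u$ whose table entry and reserve add up to $y$. Let $G=g_u(k-k_e-1)-g_u(k-k_e)\ge0$. We choose between two such states.

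- If $G\ge\eta\sigma'$, we move to $(u,\ k-k_e,\ \sigma'+\theta_eG)$.
- If $G<\eta\sigma'$, we move to $(u,\ k-k_e-1,\ \sigma'-(1-\theta_e)G)$.

The reserve stays positive. Every step lowers $k$ or moves to a node settled earlier at the same level, so we reach $s$ within $n(K+1)$ steps.

To bound the cost, let $\alpha=\ln(1+\eta)$ and $\beta=-\ln(1-\eta)$, so that $\eta/2\le\alpha\le\beta$. Consider the potential $\Phi=\beta k-\ln\sigma$. We use the concavity of the logarithm in both cases.

- In the first case the new reserve is at least $\sigma'(1+\eta\theta_e)\ge\sigma'\exp(\alpha\theta_e)$. So $\Phi$ falls by at least $\beta k_e+\alpha\theta_e-\lambda_e$.
- In the second case it is at least $\sigma'(1-\eta(1-\theta_e))\ge\sigma'\exp(-\beta(1-\theta_e))$. So $\Phi$ falls by at least $\beta(k_e+\theta_e)-\lambda_e$.

Either way $\Phi$ falls by at least $\alpha\hat c_e-\lambda_e\ge\alpha c_eq/V$. Steps without an edge also lower $\Phi$.

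The potential starts at $\beta K+\ln(2/\gamma)$ and is never less than $-\ln D$. Its total fall is therefore at most $\beta K+H$. Using $\alpha\ge\eta/(1+\eta)$, $\beta\le\eta/(1-\eta)$, $1/q\le\eta^2$ and $\eta\le1/10$, the cost of the walk divided by $V$ is at most

$$\frac{\beta K+H}{\alpha q}\le\frac{1+\eta}{1-\eta}\big((1+\eta)^2+\eta^2\big)+\eta(1+\eta)\le1+7\eta\le1+\delta.\qquad\square$$

From Lemmas 2, 3, 8 and 9 we obtain

**Theorem 10** *Suppose the delays are FIFO and satisfy (6). Given the rates, $\Lambda$ and $\gamma$, a feasible path of cost at most $(1+\varepsilon)OPT(\Lambda,\gamma)$ can be found deterministically in time*

$$O\Big((m+n\lg n)\Big(\lg n+\big(\Lambda+\lg(2D/\gamma)\big)\big(\varepsilon^{-2}+\lg\lg n\big)\Big)\Big).$$

For integral times the margin costs nothing. Reversing time also lets us treat delays that only grow, however abruptly.

**Corollary 11** *Let times be integers, let $D\ge2$, and let the delays be FIFO and integral. If all delay functions are nonincreasing, RSP has a deterministic FPTAS with running time $\tilde O(m\lg D/\varepsilon^2)$. If all are nondecreasing, with the value $\infty$ allowed, it has one with running time $\tilde O(m\lg^2D/\varepsilon^2)$. For constant delays with a deadline at every node, the time is $\tilde O(m\lg D/\varepsilon^2)$.*

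**Proof:** Edges with $d_e(0)>D$ are useless, and we delete them. In the nonincreasing case, extend each $a_e$ linearly between consecutive integers. Then (6) holds with $\lambda_e=0$. Apply Theorem 10 with deadline $D+1/2$, $\gamma=1/2$ and $\Lambda=0$. Paths have integral arrival times, so the feasible paths are unchanged and $OPT(0,1/2)=OPT$.

In the nondecreasing case, put $d_e(x)=d_e(0)$ for $x<0$. For an integer $y$, let $b_e(y)$ be the largest integer $x$ with $a_e(x)\le y$. Then $b_e$ is nondecreasing and $b_e(y)\le y$. Whenever $a_e(x)$ is finite we have $a_e(x-1)\le a_e(x)-1$, and hence $b_e(y+1)\le b_e(y)+1$.

Reverse every edge, exchange $s$ and $t$, and give the reverse of $e$ the arrival function $x\mapsto D-b_e(D-x)$. The new delays are nonnegative, FIFO and nonincreasing. A path $e_1,\dots,e_p$ is feasible exactly when $b_{e_1}(\cdots b_{e_p}(D)\cdots)\ge0$, that is, when its reverse is feasible. So the first case applies.

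All arguments that need to be evaluated are $O(D)$ in absolute value, so binary search finds $b_e(y)$ with $O(\lg D)$ evaluations. For a constant delay $d$ and a deadline $D_v$ at the head, $b_e(y)=\min\{y,D_v\}-d$ takes constant time. □

### 3.4 A Lower Bound

We now show that the factor $n^2/\varepsilon$ in Theorem 7 and the factor $m\Lambda$ in Theorem 10 are needed. The algorithm is given the graph, the costs and the rates, and it learns about delays by evaluating them. It may be deterministic or randomized, but it must never err.

**Theorem 12** *Let $n$ be sufficiently large, $n\le m\le n^2$, $\Lambda\ge1$ and $n2^{-n/12}\le\varepsilon\le1/64$. Consider an algorithm that, under the assumptions of Theorem 10, always returns a feasible path of cost at most $(1+\varepsilon)OPT(\Lambda,1)$. It makes*

$$\Omega\big(\min\{n^2,m\Lambda\}/\varepsilon\big)$$

*evaluations on some acyclic instance with at most $n$ nodes, at most $m$ edges and $D=O(n/\varepsilon)$. In particular, an algorithm that always returns a $(1+\varepsilon)$-approximation for FIFO delays needs $\Omega(n^2/\varepsilon)$ evaluations, even when $m=n$.*

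**Proof:** Put

$$w=\lceil m/(100n)\rceil,\qquad L=\lfloor n/(12w)\rfloor\ge4,\qquad b=\lceil L/\Lambda\rceil\le L.$$

Let $N=2^r$ be the largest power of two that is at most $L/(32\varepsilon b)$. Then $N\ge2$ and $r\le n/12$.

A *switch of size $z$* joins two nodes by two routes. The slow route is one edge of delay $z$ and cost $1$. The fast route has two edges of delay $0$, with costs $z$ and $1$. The *base instance* has constant delays and consists of three parts in series.

1. There are $r$ switches, of sizes $2b,4b,\dots,2^rb$. Their total delay can be any of the numbers $2by$ with $0\le y<N$. Put $S=2b(N-1)$.
2. There are $L$ *stages*, numbered from $0$. The first node of a stage has edges to $w$ entry nodes. Each entry node has a *probe edge* to each of $w$ exit nodes. The exit nodes have edges to a common node, which is followed by a switch of size $1$. Outside the switch all costs are $1$, probe edges have delay $1$, and the other edges have delay $0$.
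3. There is a second copy of part 1.

The graph has $1+4r+L(2w+3)\le n$ nodes and $6r+L(w^2+2w+3)\le m$ edges. Give probe edges the rate $1/b$ and all other edges the rate $0$. Then every path has $\lambda(P)\le L/b\le\Lambda$. Put $D=S+L+1$ and $C_0=S+2r+5L$.

On every $s$-$t$ path, cost and delay add up to $2S+2r+6L$. So every feasible path of the base instance costs at least $C_0-1$. Also, by the choice of $N$ and since $\varepsilon\le1/64$,

$$\varepsilon C_0\le\varepsilon(4bN+5L)\le L/4.\tag{7}$$

For $0\le y<N$ and a probe edge $e$ of stage $l$, say that an evaluation *touches* $(e,y)$ if it evaluates $d_e$ at a time $x$ with $|x-(2by+l)|<b$. An evaluation touches at most one pair.

Suppose some run on the base instance makes fewer than $NLw^2/2$ evaluations. Then for some $y$, fewer than $Lw^2/2$ pairs $(e,y)$ are touched. So at least $L/2$ stages $l$ have a probe edge $e$ with $(e,y)$ untouched. In each of these stages pick one such edge, and change its delay to

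$$d_e(x)=\min\big\{1,\ |x-(2by+l)|/b\big\}.$$

The new delays are FIFO, satisfy (6), and agree with every evaluation made. The same run therefore occurs on the new instance, and it returns a path of cost at least $C_0-1$.

The new instance has a cheaper path. Spend time $2by$ in part 1. In a changed stage, take the changed edge and the slow route of the switch. In any other stage, take any probe edge and the fast route. By induction, stage $l$ is entered at time $2by+l$, so every changed edge is crossed with delay $0$. Finally spend time $S-2by$ in part 3.

This path arrives at time $S+L=D-1$ and costs at most $C_0-L/2$. By (7) and $L\ge4$,

$$(1+\varepsilon)\,OPT(\Lambda,1)\le(1+\varepsilon)(C_0-L/2)<C_0-L/4\le C_0-1.$$

So the algorithm errs, a contradiction.

Every run on the base instance thus makes at least $NLw^2/2>L^2w^2/(128\varepsilon b)$ evaluations. Now $Lw=\Theta(n)$, $Lw^2=\Theta(m)$ and $L/b\ge\min\{L,\Lambda\}/2$, which gives the bound. For the last statement take $\Lambda=n$. □

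For algorithms that never err, and $\varepsilon$ in the stated range, Theorems 7 and 12 show that the number of evaluations needed for FIFO delays is $n^2/\varepsilon$ up to logarithmic factors, at every density. If $\varepsilon$ is fixed, $\Lambda\ge1$ and $D/\gamma$ is polynomial in $n$, the number needed for the guarantee of Theorem 10 is $\min\{n^2,m\Lambda\}$ up to logarithmic factors.

The lower bound does not cover algorithms that may err with small probability. Nor does it cover explicitly given delays, such as two-sided time windows on a sparse graph. We also do not know whether $\varepsilon^{-2}$ in Theorem 10 can be replaced by $\varepsilon^{-1}$ for general delays satisfying (6).

## References

[1] V. Ashvinkumar. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337, 2026.

[2] V. Ashvinkumar, A. Bernstein, and A. Karczmarz. Faster approximation algorithms for restricted shortest paths in directed graphs. In *Proceedings of SODA*, pages 5263–5277, 2025.

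[3] A. Bernstein. Near linear time $(1+\varepsilon)$-approximation for restricted shortest paths in undirected graphs. In *Proceedings of SODA*, pages 189–201, 2012.

[4] M. Desrochers and F. Soumis. A generalized permanent labelling algorithm for the shortest path problem with time windows. *INFOR*, 26(3):191–212, 1988.

[5] S. E. Dreyfus. An appraisal of some shortest-path algorithms. *Operations Research*, 17(3):395–412, 1969.

[6] F. Ergun, R. Sinha, and L. Zhang. An improved FPTAS for restricted shortest path. *Information Processing Letters*, 83(5):287–291, 2002.

[7] R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17(1):36–42, 1992.

[8] D. Holzmüller. Improved approximation schemes for the restricted shortest path problem. arXiv:1711.00284, 2017.

[9] D. H. Lorenz and D. Raz. A simple efficient approximation scheme for the restricted shortest path problem. *Operations Research Letters*, 28(5):213–219, 2001.

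[10] A. Orda and R. Rom. Shortest-path and minimum-delay algorithms in networks with time-dependent edge-length. *Journal of the ACM*, 37(3):607–625, 1990.

[11] M. Probst Gutenberg, V. Vassilevska Williams, and N. Wein. New algorithms and hardness for incremental single-source shortest paths in directed graphs. In *Proceedings of STOC*, 2020.

[12] G. Xue, W. Zhang, J. Tang, and K. Thulasiraman. Polynomial time approximation algorithms for multi-constrained QoS routing. *IEEE/ACM Transactions on Networking*, 16(3):656–669, 2008.
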